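# On the storage capacity of inhomogeneous Hopfield models at linear load

Claude

*Autonomous unpublished manuscript*

## Summary

We study Hopfield models on $N$ neurons whose Hebbian connections have bounded order and carry arbitrary non-negative weights. The patterns are independent and uniformly distributed. For pair interactions, Upgang showed that $W/(c\log N)$ patterns are stored without error, where $W$ is the smallest effective degree of a neuron.

We prove that the logarithm can be removed if rare errors are allowed. Let $\alpha$ be small and suppose that every neuron has at least $\alpha^{-5}\log N$ effective neighbours. Then, with high probability, each of $\alpha W$ patterns is close to a fixed point that is surrounded by an energy barrier. A given bit of this fixed point is wrong with probability at most $\exp(-(1-o(1))/(2\alpha))$ as $\alpha\to0$. No spectral gap, regularity or connectivity is assumed.

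The exponent is optimal for all homogeneous weights with superlogarithmically many effective neighbours. An example shows that a logarithmic lower bound on the number of neighbours cannot be dropped. The results concern the existence and stability of retrieval states. We do not prove that the dynamics reaches these states from a corrupted pattern.

## 1. Introduction to the inhomogeneous Hopfield model

Let $V$ be a set of $N$ neurons, and let $\xi^1,\dots,\xi^M$, $M\ge2$, be independent and uniform on $\{-1,1\}^V$. Fix $n\ge2$. Every set $e\subseteq V$ with $2\le|e|\le n$ has a deterministic weight $w_e\ge0$. With the notation $\sigma_e=\prod_{j\in e}\sigma_j$, the Hamiltonian and the dynamics are

$$H(\sigma)=-\sum_e w_e\sum_{\mu=1}^M\xi^\mu_e\sigma_e,\qquad T_i(\sigma)=\operatorname{sgn}\Big(\sum_{e\ni i}w_e\sum_{\mu=1}^M\xi_e^\mu\sigma_{e\setminus\{i\}}\Big),$$

where $\operatorname{sgn}(0)=1$. An update of a single neuron never increases $H$.

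For $n=2$ and equal weights this is Hopfield's model [Hop82]. For $n=2$ and general weights it is the inhomogeneous model of [Upg19, Section 4.2] with zero diagonal. Adding a non-negative diagonal preserves all fixed points. Larger values of $n$ give diluted and mixed higher-order networks.

Assume that $d_i:=\sum_{e\ni i}w_e>0$ for all $i$. Put $p_{ii}=0$ and

$$p_{ij}=\frac1{d_i}\sum_{e\ni i,j}w_e\quad(j\ne i),\qquad W_i=\frac{d_i^2}{\sum_{e\ni i}w_e^2},\qquad D_i=\frac1{\sum_jp_{ij}^2}.$$

We call $W_i$ the *effective degree* of neuron $i$ and $D_i$ its *effective number of neighbours*. Let $W$, $D$ and $d_{\min}$ be the minima of $W_i$, $D_i$ and $d_i$. One has

$$\sum_jp_{ij}\le n-1,\qquad D_i\le W_i\le N^{n-1}.$$

If $n=2$, then $D_i=W_i$, and on an unweighted graph both equal the degree of $i$.

### 1.1. Storage capacity of complete and diluted networks

On the complete graph, of order $N/\log N$ patterns are exact fixed points [McE+87]. Interactions of order $n$ raise this to $N^{n-1}/\log N$ [Dem+17]. Newman [New88] proved that $\alpha N^{n-1}$ patterns can be stored if one asks only for a nearby local minimum behind an energy barrier. For $n=2$ his constant was improved in [Lou97; Tal98]. The fraction of wrong bits in this regime was predicted in [AGS87] and studied rigorously in [KP88; FST01].

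Newman's theorem was extended to Erdős–Rényi graphs by Bovier and Gayrard [BG92], and down to logarithmic degree by Löwe and Vermet [LV11]. On deterministic graphs, Komlós and Paturi [KP93] and Löwe and Vermet [LV15] proved the correction of worst-case errors. This is a stronger form of retrieval than ours, and their results require almost regular degrees and a spectral gap. Burns and Fukai [BF23] introduced mixed diluted networks and left their capacity open.

Upgang [Upg19, Theorem 4.2] imposes no condition on the pair weights and obtains exact storage of $W/(4\log N)$ patterns. This raises the question of whether $W$ alone also guarantees a linear capacity, or whether the geometry of the network matters once errors occur and can spread. Theorem 2.6 shows that the geometry is irrelevant for the existence of retrieval states, provided that $M\le\alpha W$ and $D\ge\alpha^{-5}\log N$ for a small $\alpha$.

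### 1.2. The idea of the proof

Newman's argument is a union bound over a Hamming sphere. It cannot work in our generality. In a disjoint union of cliques, for example, whole cliques can be flipped at no cost in energy. We therefore use the local distance

$$\Delta(\sigma,\tau)=\max_{i\in V}p_i(\{j:\sigma_j\ne\tau_j\}),\qquad\text{where }p_i(S)=\sum_{j\in S}p_{ij}.$$

We minimize $H$ over a small $\Delta$-ball around a pattern and show that the errors of the minimizer are too scattered to reach the boundary of the ball.

To this end we change the signs of some spins and of the disorder at the same neurons. This idea comes from the work of Ding and Zhuang on the random field Ising model [DZ24], which builds on [FFS84]. Here one sign change is not enough, because the $d_i$ may lie on arbitrarily many scales. The new step is Proposition 2.5, which combines nested sign changes into one martingale from which the $d_i$ cancel.

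## 2. Generalized Hopfield model with arbitrary weights

By symmetry it suffices to study $\xi^1$. We replace $\sigma_j$ by $\sigma_j\xi^1_j$, so that $\xi^1$ becomes the constant configuration $\mathbf 1$. The set of errors is then $S(\sigma)=\{j:\sigma_j=-1\}$.

Let $m=M-1$ and $x_j=(\xi_j^1\xi_j^{\mu+1})_{\mu\le m}$. These vectors are independent and uniform on $\{-1,1\}^m$. Let $x_e$ be the coordinatewise product of the $x_j$ with $j\in e$. The energy splits into a signal term and a noise term:

$$-H_x(\sigma)=\sum_ew_e\sigma_e+\sum_ew_e\sigma_e\sum_{\mu=1}^mx_e^\mu .\tag{2.1}$$

For $f\subseteq V\setminus\{i\}$ with $1\le|f|\le n-1$ put $a^i_f=w_{f\cup\{i\}}/d_i$. Then

$$\sum_fa_f^i=1,\qquad\sum_f(a^i_f)^2=\frac1{W_i},\qquad\sum_{f\ni j}a_f^i=p_{ij}.$$

The *local overlap* at $i$ is the vector $u_i(\sigma)=\sum_fa^i_f\sigma_fx_f\in\mathbb R^m$. It depends neither on $\sigma_i$ nor on $x_i$. The terms of (2.1) that involve neuron $i$ add up to

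$$d_i\sigma_i\Big(\sum_fa_f^i\sigma_f+\langle x_i,u_i(\sigma)\rangle\Big).\tag{2.2}$$

We also set $r_{ij}=W_i\sum_{f\ni j}(a_f^i)^2$ and $r_i(S)=\sum_{j\in S}r_{ij}$, so that $r_i(V)\le n-1$.

Norms are Euclidean or operator norms. The constants $K,C,C_1,C_2$ depend only on $n$. The standard inequalities (A1)–(A4) and the absolute constant $C_0$ are given in the appendix.

### 2.1. Results about the local overlaps

We first consider one fixed configuration.

**Lemma 2.1**
*For every neuron $i$, every fixed configuration $\tau$, every $\Lambda>0$ and every $0<\gamma\le1$,*

$$\mathbb P\Big(\|u_i(\tau)\|^2>(1+3^n\gamma)\frac m{W_i}+\frac{8\Lambda}{\gamma D_i}\Big)\le e^{-\Lambda}.$$

*Proof.* The coordinates of $u_i(\tau)$ are independent copies of a centred variable $X$ with variance $1/W_i$. Changing the bit at neuron $j$ changes $X$ by at most $2p_{ij}$, so (A1) gives $\mathbb Ee^{D_iX^2/4}\le\sqrt2$. By the Cauchy–Schwarz inequality and (A3),

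$$\mathbb E[X^2e^{D_iX^2/8}]\le3^n/W_i.$$

Let $\lambda=\gamma D_i/8$. For $y\ge0$ we have $e^y\le1+ye^y$ and $e^{\gamma y}\le1+\gamma e^y$. Hence

$$\mathbb Ee^{\lambda X^2}\le1+\lambda\,\mathbb E\big[X^2(1+\gamma e^{D_iX^2/8})\big]\le\exp\big(\lambda(1+3^n\gamma)/W_i\big).$$

The exponential Chebyshev inequality completes the proof. □

To treat all configurations at once, we need a matrix bound without logarithmic loss. Its proof follows the decoupling and sparsification method of [ALPT10; GLPT17].

**Lemma 2.2**
*Let $\Lambda>0$. Let $v_f\ge0$ be indexed by the sets $f\subseteq V$ with $1\le|f|\le n-1$, and assume that*

$$\sum_fv_f\le1,\qquad\max_fv_f\le\frac1m,\qquad\max_j\sum_{f\ni j}v_f\le\frac1\Lambda .$$

*With probability at least $1-9e^{-\Lambda}$, we have $\sum_fv_f\langle y,x_f\rangle^2\le K\|y\|^2$ for all $y\in\mathbb R^m$.*

*Proof.* Let $Y$ be the matrix with the independent columns $Y_\mu=(\sqrt{v_f}\,x_f^\mu)_f$. They satisfy $\|Y_\mu\|\le1$, and we have to bound $\|Y\|$.

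The function $\psi(k)=k\log(em/k)$ is increasing on $[1,m]$, with $\psi(k)\ge k$ and $\binom mk\le e^{\psi(k)}$. Let $k_0$ be the largest integer in $[1,m]$ with $\psi(k_0)\le\Lambda$, and let $k_0=1$ if there is none. A vector is *$k$-sparse* if it has at most $k$ non-zero entries.

*Step 1: sparse vectors.* We claim that, with probability at least $1-e^{-\Lambda}$,

$$\|Yy\|^2\le80\quad\text{for all $k_0$-sparse unit vectors }y.\tag{2.3}$$

This is trivial for $k_0=1$, so assume $\psi(k_0)\le\Lambda$. For a fixed unit vector $y$, apply (A4) with the exponents $\Lambda v_f$, and then (A1):

$$\mathbb Ee^{\Lambda\|Yy\|^2/4}\le\prod_f\big(\mathbb Ee^{\langle y,x_f\rangle^2/4}\big)^{\Lambda v_f}\le e^{\Lambda}.$$

Thus $\mathbb P(\|Yy\|^2>20)\le e^{-4\Lambda}$. Choose a $\frac12$-net of the unit sphere on each support of size $k_0$. Together these nets have at most $\binom m{k_0}5^{k_0}\le e^{3\Lambda}$ points. A union bound proves (2.3).

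*Step 2: halving the supports.* Fix $I\subseteq\{1,\dots,m\}$. Let $Q_k(I)$ be the maximum of $\langle Yy,Yz\rangle$ over $k$-sparse vectors $y,z$ in the unit ball that are supported in $I$ and $I^c$, respectively.

For $k_0<k\le m$ put $\theta=k/(128m)$ and $s=20\log(em/k)$. For each set $J$ of $k$ indices choose $\theta$-nets of the unit balls of $\mathbb R^{J\cap I}$ and $\mathbb R^{J\cap I^c}$. This requires at most $2\binom mk(3/\theta)^k\le2e^{7\psi(k)}$ points in total.

Let $z_0$ be a net point on one side of the partition. Call an index $\mu$ on the other side *large* for $z_0$ if

$$|\langle Y_\mu,Yz_0\rangle|>e\,s^{n/2}\|Yz_0\|/\sqrt m .$$

Condition on the columns on the side of $z_0$. The inner products are then independent polynomials in random signs, of degree less than $n$ and with second moment at most $\|Yz_0\|^2/m$. By (A3) and Markov's inequality, each index is large with probability at most $e^{-s}$. Hence more than $k/2$ indices are large with probability at most $e^{\psi(k)-sk/2}=e^{-9\psi(k)}$.

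Call $I$ *good* if this happens for no $k>k_0$ and no net point. Then

$$\mathbb P(I\text{ is not good})\le\sum_{k>k_0}2e^{-2\psi(k)}\le\sum_{k\ge2}2e^{-\Lambda-k}\le e^{-\Lambda}.$$

Let $I$ be good, and let $y,z$ be admissible for $Q_k(I)$. Choose a net point $z_0$ within distance $\theta$ of $z$, and let $y'$ be the restriction of $y$ to the indices that are large for $z_0$. Then $y'$ is $\lfloor k/2\rfloor$-sparse. Since $\|y-y'\|_1\le\sqrt k$,

$$\langle Y(y-y'),Yz\rangle\le e\,s^{n/2}\sqrt{k/m}\,\|Y\|+\theta\|Y\|^2 .$$

We reduce $z$ in the same way, using a net point close to $y'$. This gives

$$Q_k(I)\le Q_{\lfloor k/2\rfloor}(I)+2e\,s^{n/2}\sqrt{k/m}\,\|Y\|+\frac k{64m}\|Y\|^2 .$$

Iterate this inequality, starting from $k=m$. Since $s^{n/2}(k/m)^{1/4}$ is bounded in terms of $n$, the errors are dominated by geometric series. On the event (2.3) we obtain

$$Q_m(I)\le80+C\|Y\|+\|Y\|^2/32.$$

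*Step 3: decoupling.* By Markov's inequality, with probability at least $1-8e^{-\Lambda}$ at most one eighth of all sets $I$ are not good. For these sets we use $Q_m(I)\le\|Y\|^2$. Writing $y_I$ for the restriction of $y$ to $I$, we have

$$\|Yy\|^2=\sum_\mu y_\mu^2\|Y_\mu\|^2+4\cdot2^{-m}\sum_I\langle Yy_I,Yy_{I^c}\rangle .$$

It follows that $\|Y\|^2\le321+4C\|Y\|+\frac58\|Y\|^2$, which bounds $\|Y\|$ in terms of $n$. □

**Corollary 2.3**
*Fix $i$ and $\Lambda>0$. With probability at least $1-9e^{-\Lambda}$, the following holds for all $S\subseteq V$ and all numbers $|b_f|\le1$ that vanish whenever $f\cap S=\emptyset$:*

$$\Big\|\sum_fb_fa_f^ix_f\Big\|^2\le K\Big(p_i(S)+\frac m{W_i}\min\{1,r_i(S)\}+\frac\Lambda{D_i}\Big).$$

*Proof.* Write $a_f=a_f^i$ and omit the sets with $a_f=0$. The numbers

$$v_f=\frac{a_f}{1+ma_f+\Lambda\sum_{j\in f}p_{ij}}$$

satisfy the assumptions of Lemma 2.2. By the Cauchy–Schwarz inequality, the left side of the claim is at most

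$$K\sum_f\frac{b_f^2a_f^2}{v_f}\le K\sum_{f\cap S\ne\emptyset}\Big(a_f+ma_f^2+\Lambda a_f\sum_{j\in f}p_{ij}\Big).$$

The three sums are bounded by the three terms in the claim. □

### 2.2. Changing the signs of spins and disorder

For the rest of Chapter 2 we assume that $\alpha>0$ is sufficiently small and that

$$M\le\alpha W,\qquad D\ge\alpha^{-5}\log N.\tag{2.4}$$

We set

$$\Lambda=\alpha^2D,\qquad\mathcal B=\{\sigma:\Delta(\sigma,\mathbf 1)\le\alpha^2\},\qquad L_i=\max_{\sigma\in\mathcal B}\|u_i(\sigma)\|.$$

Note that $\Lambda\ge\alpha^{-3}\log N$. Lemma 2.1 with $\gamma=\sqrt\alpha$ gives, for fixed $\tau$,

$$\mathbb P\big(\|u_i(\tau)\|^2>\alpha+(3^n+8)\alpha^{3/2}\big)\le e^{-\Lambda}.\tag{2.5}$$

Combine this for $\tau=\mathbf 1$ with Corollary 2.3 for $b_f=(\sigma_f-1)/2$. For some $C_1\ge1$ we get

$$\mathbb P(L_i>C_1\sqrt\alpha)\le10e^{-\Lambda}.\tag{2.6}$$

For $B\subseteq V$, let $\sigma^B$ and $x^B$ be obtained by negating $\sigma_j$ and $x_j$, respectively, for all $j\in B$.

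**Lemma 2.4**
*Let $\sigma\in\mathcal B$ and $B\subseteq S(\sigma)$. Then $\sigma^B\in\mathcal B$ and*

$$-H_x(\sigma^B)\ge-H_{x^B}(\sigma)+2(1-2\alpha^2)\sum_{i\in B}d_i .$$

*Moreover, $-H_{x^B}(\sigma)$ is an affine function of each $x_l\in\mathbb R^m$, and its gradient has norm at most $d_lL_l(x)$.*

*Proof.* Correcting an error does not increase any $p_i(S(\sigma))$, so it does not lead out of $\mathcal B$. The noise terms of $H_x(\sigma^B)$ and $H_{x^B}(\sigma)$ are equal.

For the signal term, correct the neurons of $B$ one at a time. Every $\tau\in\mathcal B$ satisfies

$$\sum_fa_f^i\tau_f\ge1-2p_i(S(\tau))\ge1-2\alpha^2.$$

By (2.2), correcting neuron $i$ therefore increases the signal by at least $2(1-2\alpha^2)d_i$. Finally, the gradient with respect to $x_l$ is $d_l\sigma^B_lu_l(\sigma^B)$. □

For $A\subseteq V$ and $0<\beta<\infty$ define

$$F_A(x)=\frac1\beta\log\sum_{\sigma\in\mathcal B,\ A\subseteq S(\sigma)}e^{-\beta H_x(\sigma)} .$$

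For $\beta=\infty$, let $F_A$ be the maximum of $-H_x$ over the same set. If the set is empty, $F_A=-\infty$. The difference $F_\emptyset-F_A\ge0$ is the cost of forcing errors on $A$. Put

$$t=\frac1{16C_0^2C_1^2\alpha}\le\frac1\alpha,\qquad q=e^{-t/2},\qquad\zeta=e^{-\Lambda/2}.$$

**Proposition 2.5**
*For all $\beta\in(0,\infty]$ and all $A\subseteq V$,*

$$\mathbb E\exp\Big(-\frac t{d_{\min}}(F_\emptyset-F_A)\Big)\le q^{|A|}+\zeta .$$

*Proof.* We may assume that $A\ne\emptyset$ and $F_A>-\infty$. Label the neurons so that $A=\{1,\dots,k\}$ and $d_1\ge\dots\ge d_k$. With the convention $1/d_0=0$, define for $1\le s\le k$

$$Z_s=F_A(x)-F_A(x^{\{s,\dots,k\}}),\qquad\lambda_s=t\Big(\frac1{d_s}-\frac1{d_{s-1}}\Big)\ge0,\qquad\Psi=\sum_{s=1}^k\lambda_sZ_s .$$

The coefficients are chosen so that $\sum_{s\le l}\lambda_s=t/d_l$.

We first bound $\Psi$ from below. The map $\sigma\mapsto\sigma^B$ is injective and $2(1-2\alpha^2)\ge1$. Lemma 2.4 therefore gives $F_\emptyset(x)\ge F_A(x^B)+\sum_{l\in B}d_l$ for every $B\subseteq A$. Hence $Z_s\ge\sum_{l=s}^kd_l-(F_\emptyset-F_A)$, and summing over $s$ yields

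$$\Psi\ge tk-\frac t{d_{\min}}(F_\emptyset-F_A).\tag{2.7}$$

Next we bound the fluctuations of $\Psi$. Let $\mathcal F_l$ be generated by all $x_j$ with $j\notin\{l+1,\dots,k\}$. By the symmetry of $x_s,\dots,x_k$ we have $\mathbb E[Z_s\mid\mathcal F_{s-1}]=0$. Therefore

$$\Psi_l:=\mathbb E[\Psi\mid\mathcal F_l]=\sum_{s\le l}\lambda_s\,\mathbb E[Z_s\mid\mathcal F_l],\qquad\Psi_0=0,\qquad\Psi_k=\Psi .$$

By Lemma 2.4, each $F_A(x^B)$ with $B\subseteq A$ is convex and $d_lL_l(x)$-Lipschitz in $x_l$. The variable $L_l$ does not depend on $x_l$. Put $\bar L_l=\mathbb E[L_l\mid\mathcal F_{l-1}]$. As a function of $x_l$, the variable $\Psi_l$ is then a difference of two convex functions, each with Lipschitz constant at most

$$\sum_{s\le l}\lambda_s\,d_l\bar L_l=t\bar L_l .$$

The weights have cancelled. By (A1) and (A2), the increment $\Psi_l-\Psi_{l-1}$ is $2C_0t\bar L_l$-subgaussian given $\mathcal F_{l-1}$. Consequently,

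$$\mathbb E\exp\Big(\Psi-2C_0^2t^2\sum_{l=1}^k\bar L_l^2\Big)\le1 .$$

Let $\mathcal G$ be the event that $\bar L_l\le2C_1\sqrt\alpha$ for all $l\le k$. By the choice of $t$,

$$\mathbb E[e^\Psi\mathbb 1_{\mathcal G}]\le\exp(8C_0^2C_1^2\alpha t^2k)=e^{tk/2}.\tag{2.8}$$

It remains to bound the probability of $\mathcal G^c$. We always have $L_l\le\sqrt m\le\sqrt\alpha\,N^{n/2}$. The inequalities of Jensen and Markov, together with (2.6), give

$$\mathbb P(\mathcal G^c)\le\sum_{l\le k}\frac{\mathbb E(L_l-C_1\sqrt\alpha)_+}{C_1\sqrt\alpha}\le10N^ne^{-\Lambda}\le\zeta .$$

By (2.7), the random variable in the claim is at most $\min\{1,e^{\Psi-tk}\}$. We use (2.8) on $\mathcal G$ and the bound $1$ on $\mathcal G^c$. □

### 2.3. Main result for arbitrary weights

In the original variables, define a ball and a shell around each pattern:

$$\mathcal B^\nu=\{\sigma:\Delta(\sigma,\xi^\nu)\le\alpha^2\},\qquad\mathcal R^\nu=\{\sigma:\alpha^2/2<\Delta(\sigma,\xi^\nu)\le\alpha^2\}.$$

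Let $\sigma^\nu$ be the minimizer of $H$ on $\mathcal B^\nu$. If there are several, take the last one in lexicographic order.

One step of the *Glauber dynamics* picks a neuron uniformly at random and resamples its spin, given the other spins, from the Gibbs measure proportional to $e^{-\beta H}$.

**Theorem 2.6**
*For $n\ge2$ and $\eta\in(0,1)$ there are $c=c(n)>0$ and $\alpha_0=\alpha_0(n,\eta)>0$ with the following property. Let $0<\alpha\le\alpha_0$, and consider any $N$, any $M\ge2$ and any non-negative weights with*

$$M\le\alpha W\qquad\text{and}\qquad D\ge\alpha^{-5}\log N.$$

*(1) With probability at least $1-e^{-c\alpha^4D}$, for every $\nu\le M$ the configuration $\sigma^\nu$ is a fixed point of $T$, and*

$$H(\sigma)\ge H(\sigma^\nu)+c\alpha^5D\,d_{\min}\qquad\text{for all }\sigma\in\mathcal R^\nu .$$

*On this event, every path of single spin flips from $\sigma^\nu$ to the complement of $\mathcal B^\nu$ meets $\mathcal R^\nu$.*

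*(2) With probability at least $1-1/N$, every $\sigma^\nu$ differs from $\xi^\nu$ in at most $e^{-c/\alpha}N$ neurons.*

*(3) For every neuron $i$ and every $\nu\le M$,*

$$\mathbb P(\sigma_i^\nu\ne\xi_i^\nu)\le\exp\Big(-\frac{1-\eta}{2\alpha}\Big).$$

*(4) Fix a finite $\beta\ge1/(\alpha d_{\min})$. With probability at least $1-e^{-c\alpha^4D}$ over the patterns, the following holds for every $\nu\le M$. The Glauber dynamics, started from the Gibbs measure conditioned on $\mathcal B^\nu$, stays in $\mathcal B^\nu$ for $Ne^{c\alpha^4D}$ steps with probability at least $1-e^{-c\alpha^4D}$.*

*Proof.* We work with $\nu=1$ in the transformed variables, and write $\mathcal R$ for the shell and $\sigma^*$ for the minimizer. Put $S^*=S(\sigma^*)$ and $\kappa=\alpha^4D/(16n)$. If $A\subseteq S^*$, then $F_A=F_\emptyset$ for $\beta=\infty$. Proposition 2.5 thus gives

$$\mathbb P(A\subseteq S^*)\le q^{|A|}+\zeta .\tag{2.9}$$

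*A bound for the shell.* Let $S$ be a random set and $\chi\in[0,1]$ a random variable with $\mathbb E[\chi\mathbb 1_{\{A\subseteq S\}}]\le q^{|A|}+\zeta$ for all $A$. We claim that

$$\mathbb E\big[\chi\mathbb 1_{\{\max_ip_i(S)>\alpha^2/2\}}\big]\le2Ne^{-2\kappa}.\tag{2.10}$$

Let $\lambda=\Lambda/(2n)$. As in [PS97], we expand $e^{\lambda p_i(S)}=\sum_{A\subseteq S}\prod_{j\in A}(e^{\lambda p_{ij}}-1)$. Together with Hoeffding's bound $1-q+qe^y\le e^{qy+y^2/8}$, this gives

$$\mathbb E[\chi e^{\lambda p_i(S)}]\le\prod_j\big(1-q+qe^{\lambda p_{ij}}\big)+\zeta e^{\lambda n}\le\exp\Big(\lambda nq+\frac{\lambda^2}{8D}\Big)+1\le2e^{\lambda\alpha^2/4}.$$

In the last step we used $nq\le\alpha^2/8$, which holds for small $\alpha$. Since $\lambda\alpha^2/4=2\kappa$, Markov's inequality and a sum over $i$ prove (2.10).

*Proof of (1).* Let $\hat\sigma$ minimize $H_x$ on $\mathcal R$, and put $g=H_x(\hat\sigma)-H_x(\sigma^*)\ge0$. If $A\subseteq S(\hat\sigma)$, then $F_\emptyset-F_A\le g$ for $\beta=\infty$. By Proposition 2.5, we may apply (2.10) to $S=S(\hat\sigma)$ and $\chi=e^{-tg/d_{\min}}$. Hence $\mathbb E\chi\le2Ne^{-2\kappa}$, and

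$$\mathbb P(g<\kappa d_{\min}/t)\le2Ne^{-\kappa}.$$

We have $NM\le N^n$ and $\kappa\ge\log(N)/(16n\alpha)$. For small $\alpha$, the sum of these probabilities over all patterns is therefore at most $e^{-\kappa/2}$. Since $1/t\ge\alpha$, this proves the barrier. In particular $\sigma^\nu\notin\mathcal R^\nu$.

A single flip changes $\Delta$ by at most $\max_{i,j}p_{ij}\le D^{-1/2}\le\alpha^2/2$. So no path can skip the shell, and all neighbours of $\sigma^\nu$ lie in $\mathcal B^\nu$. Consequently, no flip lowers the energy of $\sigma^\nu$. If the field at neuron $i$ vanishes, then $\sigma_i^\nu=1$ by the rule for ties. Hence $T(\sigma^\nu)=\sigma^\nu$.

*Proof of (2).* Put $\delta=e^{1-t/(8n)}$, $s=\lfloor\delta N\rfloor+1$ and $k=\lceil4n\log(N)/t\rceil$. We may assume $t\ge4n$. If $k\ge2$, then $t<4n\log N$, and so $\delta N\ge\sqrt N\ge4n\log(N)/t$. Thus $k\le s$ in all cases. Counting the subsets of $S^*$ of size $k$ and using (2.9), we get

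$$\mathbb P(|S^*|\ge s)\le\frac{\binom Nk}{\binom sk}(q^k+\zeta)\le\Big(\frac e\delta\Big)^k(q^k+\zeta)\le e^{-tk/4}+\sqrt Ne^t\zeta\le2N^{-n}.$$

Now sum over the $M\le\alpha N^{n-1}$ patterns.

*Proof of (3).* Fix an integer $k=k(n)$ with $q^k\le e^{-1/\alpha}$. Let $\rho\in(0,1)$ be a number to be chosen in terms of $n$ and $\eta$, and assume $\alpha\le\rho$. A few neighbours may carry much of the noise at $i$, and we treat them separately. Let

$$J=\{j:r_{ij}>\rho/(2k)\},\qquad\text{so that }|J|\le2nk/\rho .$$

Consider the sum of $r_{ij_1}\cdots r_{ij_k}$ over all tuples of distinct elements of $S^*\setminus J$. If $r_i(S^*\setminus J)>\rho$, this sum is at least $(\rho/2)^k$. By (2.9), its expectation is at most $n^k(q^k+\zeta)$. Hence

$$\mathbb P\big(r_i(S^*\setminus J)>\rho\big)\le2(2n/\rho)^ke^{-1/\alpha}.\tag{2.11}$$

Let $\tau$ be one of the $2^{|J|}$ configurations that equal $1$ outside $J$, and put

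$$\mathcal C_\tau=\{\sigma\in\mathcal B:\ \sigma_i=-1,\ \sigma=\tau\text{ on }J,\ r_i(S(\sigma)\setminus J)\le\rho\}.$$

Assume that $\mathcal C_\tau\neq\emptyset$, and condition on all $x_j$ with $j\ne i$. By (2.5) and Corollary 2.3, outside an event of probability $10e^{-\Lambda}$ we have

$$\|u_i(\tau)\|^2\le\alpha+(3^n+8)\alpha^{3/2},\qquad\max_{\sigma\in\mathcal C_\tau}\|u_i(\sigma)-u_i(\tau)\|^2\le12K\alpha\rho .$$

By (2.2), we can then write

$$\phi(x_i):=\frac1{d_i}\max_{\sigma\in\mathcal C_\tau}(-H_x(\sigma))=-\langle x_i,u_i(\tau)\rangle+G(x_i),$$

where $G$ is convex and $\sqrt{12K\alpha\rho}$-Lipschitz. By (A1) and (A2), the variable $\phi(x_i)-\phi(-x_i)$ is $2\sqrt\alpha(1+C_2\sqrt\rho)$-subgaussian. If $\sigma^*\in\mathcal C_\tau$, then Lemma 2.4 with $B=\{i\}$ shows that this variable is at least $2(1-2\alpha^2)$. Summing over $\tau$ and adding (2.11), we find

$$\mathbb P(i\in S^*)\le2^{2nk/\rho}\Big[\exp\Big(-\frac{(1-2\alpha^2)^2}{2\alpha(1+C_2\sqrt\rho)^2}\Big)+10e^{-\Lambda}\Big]+2\Big(\frac{2n}\rho\Big)^ke^{-1/\alpha}.$$

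Choose $\rho$ with $(1+C_2\sqrt\rho)^{-2}\ge1-\eta/2$. The prefactors do not depend on $\alpha$, so the claim holds for small $\alpha$.

*Proof of (4).* Let $\pi$ be the Gibbs measure conditioned on $\mathcal B$. Then $\pi(A\subseteq S(\sigma))=e^{-\beta(F_\emptyset-F_A)}$ and $\beta\ge t/d_{\min}$. By Proposition 2.5, we may apply (2.10) with $\chi=1$ to the errors of a sample from $\pi$. As in (1), with probability at least $1-e^{-\kappa/2}$ the bound $\pi(\mathcal R)\le e^{-\kappa}$ holds for all patterns.

Now suppress all moves that leave $\mathcal B$. The resulting chain is reversible with respect to $\pi$, and it agrees with the Glauber dynamics until it first visits $\mathcal R$. By stationarity, such a visit occurs within $Ne^{\kappa/3}$ steps with probability at most $(1+Ne^{\kappa/3})e^{-\kappa}\le e^{-\kappa/3}$. □

## 3. Limits of the storage capacity

### 3.1. An upper bound for homogeneous weights

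We call the weights *homogeneous* if $d_i$ and $W_i$ do not depend on $i$. This includes all regular graphs and hypergraphs, and all translation-invariant weights on a torus. For such weights, no choice of fixed point improves the exponent in Theorem 2.6 (3).

**Theorem 3.1**
*For $n\ge2$ and $\eta\in(0,1)$ there is $\alpha_1>0$ with the following property. Fix $0<\alpha\le\alpha_1$ and put $\delta=\exp(-(1+\eta)/(2\alpha))$. Consider a sequence of homogeneous weights with $N\to\infty$ and $D/\log N\to\infty$, and let $M\ge\lfloor\alpha W\rfloor$. With probability tending to one, every fixed point differs from $\xi^1$ in more than $\delta N$ neurons.*

*Proof.* We show that many neurons are clearly unstable at the pattern, and that $\delta N$ errors cannot stabilize them. Write $d=d_i$ and put

$$\bar\alpha=\frac mW\ge\alpha-o(1),\qquad z=2+\alpha^{-1/2},\qquad U=\{i:\langle x_i,u_i(\mathbf 1)\rangle\le-z\sqrt{\bar\alpha}\}.$$

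For large $N$ we have $z\sqrt{\bar\alpha}\ge1+\sqrt{\bar\alpha}$. Moreover,

$$\frac{\langle x_i,u_i(\mathbf 1)\rangle}{\sqrt{\bar\alpha}}=\frac1{\sqrt m}\sum_{\mu=1}^m\frac{\sqrt W}d\sum_{e\ni i}w_ex_e^\mu .$$

The summands are independent in $\mu$, centred and of variance one. By (A3), their fourth moments are at most $9^n$. The summands for two different neurons $i$ and $j$ have covariance $r_{ij}$, and $r_{ij}\le N^{-1/2}$ for all but $nN^{3/2}$ pairs.

Since $m\to\infty$, Lyapunov's central limit theorem in dimensions one and two gives $|U|/N\to\Phi(-z)$ in $L^2$. Here $\Phi$ is the standard normal distribution function. As $\alpha\to0$, we have $\log\Phi(-z)\sim-1/(2\alpha)$. So for small $\alpha$, with probability tending to one,

$$|U|\ge(2n\alpha^{-3}+3)\delta N.\tag{3.1}$$

Suppose that (3.1) holds and that $\sigma$ is a fixed point whose error set $S$ has at most $\delta N$ elements. Homogeneity makes $p_{ij}$ and $r_{ij}$ symmetric, so $\sum_i(p_i(S)+r_i(S))\le2n\delta N$. Hence there is a set $B\subseteq U$ with

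$$|B|=k:=\lceil\delta N\rceil,\qquad B\cap S=\emptyset,\qquad p_i(S)+r_i(S)\le\alpha^3\ \text{ for all }i\in B.\tag{3.2}$$

For $i\in B$, stability and (2.2) imply $\langle x_i,u_i(\sigma)\rangle\ge-1$. Thus

$$\Psi_{S,B}:=\sum_{i\in B}\langle x_i,u_i(\sigma)-u_i(\mathbf 1)\rangle=\frac1d\sum_ew_e\,|e\cap B|\,(\sigma_e-1)\sum_\mu x_e^\mu\ \ge\ k\sqrt{\bar\alpha}.\tag{3.3}$$

Now fix a deterministic pair $(S,B)$ with $|S|\le\delta N$ that satisfies (3.2). Order $B$, and assign each $e$ that meets $B$ to its last element in $B$. Then $\Psi_{S,B}=\sum_{i\in B}\langle x_i,g_i\rangle$, where $g_i$ depends only on those $x_j$ for which $j\notin B$ or $j$ precedes $i$.

Each $g_i$ equals $2n\sum_fb_fa_f^ix_f$ with coefficients as in Corollary 2.3. Let $\mathcal G$ be the event that this corollary holds for all $i$ with $\Lambda=2\log N$. Then $\mathbb P(\mathcal G^c)\le9/N$. On $\mathcal G$ and for large $N$,

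$$\|g_i\|^2\le8n^2K\alpha^3(1+\bar\alpha).$$

Given the earlier variables, $\langle x_i,g_i\rangle$ is $\|g_i\|$-subgaussian. The associated exponential supermartingale gives

$$\mathbb P\big(\{\Psi_{S,B}\ge k\sqrt{\bar\alpha}\}\cap\mathcal G\big)\le\exp\Big(-\frac{k\bar\alpha}{16n^2K\alpha^3(1+\bar\alpha)}\Big)\le\exp\Big(-\frac k{32n^2K\alpha^2}\Big).$$

There are at most $(e/\delta)^{2k}\le e^{4k/\alpha}$ pairs $(S,B)$. For small $\alpha$, the probability that one of them satisfies (3.3) therefore tends to zero. □

### 3.2. A logarithmic number of neighbours is necessary

The condition on $D$ in Theorem 2.6 has the correct order in $N$. With a smaller constant, the memory can fail completely even though $M/W\to0$.

**Proposition 3.2**
*There is a sequence of pair weights with $N\to\infty$ and $W=D\ge\frac18\log N$ such that, for $M=3$,*

$$\max_{\sigma:\,T(\sigma)=\sigma}\ \max_{\mu\le3}\ \frac1N|\langle\sigma,\xi^\mu\rangle|\longrightarrow0\quad\text{in probability}.$$

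*Proof.* Let $k$ be odd and $L=2^{10k}$. Take layers $V_0,\dots,V_{L-1}$ of $k$ neurons each. Give every pair between $V_l$ and $V_{l+1}$ the weight $(4k)^{-l}$, and all other pairs the weight zero. Then $W\ge k\ge\frac18\log N$.

Write $\xi_j=(\xi_j^1,\xi_j^2,\xi_j^3)$ and $y_l=\sum_{j\in V_l}\sigma_j\xi_j$, with $y_L=0$. The field at $i\in V_{l+1}$ is a positive multiple of

$$\langle\xi_i,y_l\rangle+\langle\xi_i,y_{l+2}\rangle/(4k).$$

The first term is an odd integer, and the second has absolute value at most $3/4$. Every fixed point therefore satisfies $\sigma_i=\operatorname{sgn}\langle\xi_i,y_l\rangle$, and is determined by its spins on $V_0$.

Fix the spins on $V_0$ and define the others by this recursion. Then $(y_l)_{l<L}$ is a Markov chain whose transition rule commutes with $y\mapsto-y$. If $s\in\{-1,1\}^3$ and $\langle s,y\rangle>0$, the chain moves from $y$ to $ks$ whenever all $\xi_i$ in the next layer equal $\pm s$. This has probability $4^{-k}$.

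By moving first to $k\operatorname{sgn}(y)$ and then changing at most one sign per step, the chain is at $(k,k,k)$ after four steps with probability at least $2^{-8k}$. Coupling the chains started at $y$ and $-y$ gives

$$|\mathbb E[y_{l+h}^\mu\mid y_l]|\le k(1-2^{-8k})^{\lfloor h/4\rfloor}.$$

The overlap $N^{-1}\sum_ly_l^\mu$ thus has second moment at most $8\cdot2^{8k}/L=8\cdot4^{-k}$. The sum over the $2^k$ choices on $V_0$ and the three patterns tends to zero. □

## 4. The Hopfield model with distance-dependent weights

### 4.1. The torus

On the two-dimensional torus, let $w_{\{i,j\}}=\operatorname{dist}(i,j)^{-\varphi}$. By [Upg19, Theorem 4.3], the effective degree has the following order.

| | $0<\varphi<1$ | $\varphi=1$ | $1<\varphi<2$ | $\varphi=2$ |
|---|---|---|---|---|
| $W=D$ | $N$ | $N/\log N$ | $N^{2-\varphi}$ | $(\log N)^2$ |

These weights are homogeneous, and $D/\log N\to\infty$. Theorems 2.6 and 3.1 both apply, so the table gives the exact order of the capacity at any sufficiently small fixed error rate.

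### 4.2. Galton–Watson trees

For Galton–Watson trees, [Upg19, Sections 4.5 and 4.6] computes $W_i$ at the root and leaves a storage theorem for the whole tree open.

**Corollary 4.1**
*Consider a Galton–Watson tree in which every vertex has at least one child. Assume that the offspring distribution has mean $b>1$ and finite moments of all orders. Keep the generations $0,\dots,k$, and let $w_{\{i,j\}}=b^{-\varphi\operatorname{dist}(i,j)}$ with $0<\varphi<\frac12$. Almost surely,*

$$W\ge N^{\min\{1,\,2-4\varphi\}-o(1)}\qquad\text{as }k\to\infty.$$

*In particular, for fixed $\alpha\le\alpha_0$ and all large $k$, Theorem 2.6 applies with $M=\lfloor\alpha W\rfloor$.*

*Proof.* By the Kesten–Stigum theorem [KS66], $N/b^k$ has a positive and finite limit almost surely. Let $Z_h(v)$ count the descendants of $v$ that lie $h$ generations below it in the infinite tree. By [BD74] and Doob's inequality, $\sup_hb^{-h}Z_h(v)$ has finite moments of all orders. Markov's inequality and the Borel–Cantelli lemma show that its maximum over the generations $0,\dots,k$ is $b^{o(k)}$ almost surely.

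Let $i$ lie in generation $g$. Then $d_i\ge(N-1)b^{-\varphi(k+g)}$. Sort the other vertices by their last common ancestor with $i$. This gives

$$\sum_{j\neq i}w_{\{i,j\}}^2\le b^{o(k)}\sum_{l=0}^g\sum_{h=0}^{k-g+l}b^{h-2\varphi(l+h)}\le b^{(1-2\varphi)(k-g)+(1-4\varphi)_+g+o(k)}.$$

Hence $W_i\ge b^{k-(4\varphi-1)_+g-o(k)}$ uniformly in $i$. Since $g\le k$, the claim follows. □

## 5. Conclusions about the inhomogeneous Hopfield model

Suppose that every neuron has at least a large multiple of $\log N$ effective neighbours. Then a Hebbian network of bounded order stores a number of patterns proportional to its smallest effective degree, with rare errors. Bottlenecks, hubs and weights on different scales do not destroy the retrieval states or the barriers around them.

For homogeneous weights with $D/\log N\to\infty$ and $M=\lfloor\alpha W\rfloor$, Theorems 2.6 and 3.1 match. The expected fraction of neurons in which a pattern differs from its nearest fixed point is

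$$\exp\Big(-\frac{1+o(1)}{2\alpha}\Big),$$

where first $N\to\infty$ and then $\alpha\to0$. The exponent depends neither on the geometry nor on the order of the interaction.

We have not computed $\alpha_0$, and the upper bound on the capacity is proved only for homogeneous weights. On a sparse network, the energy of the pattern itself may lie above the barrier of Theorem 2.6. The theorem therefore does not decide whether the dynamics started at the pattern, or at a corrupted copy, stays close to it for all times.

## A. Appendix

A random variable $X$ is *$s$-subgaussian* if $\mathbb Ee^{\lambda X}\le e^{\lambda^2s^2/2}$ for all real $\lambda$.

**(A1) Subgaussian variables** (see [BLM13]). If $X$ is $s$-subgaussian, then $\mathbb P(X\ge y)\le e^{-y^2/(2s^2)}$ for $y\ge0$, and $\mathbb Ee^{X^2/(4s^2)}\le\sqrt2$. The sum of an $s$-subgaussian and an $s'$-subgaussian variable is $(s+s')$-subgaussian, whatever their dependence. Suppose that a function of independent variables changes by at most $2c_j$ when the $j$-th variable is changed. After centring, it is $(\sum_jc_j^2)^{1/2}$-subgaussian.

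**(A2) Convex concentration** [Tal88]. There is an absolute constant $C_0\ge1$ with the following property. If $g:\mathbb R^m\to\mathbb R$ is convex and $L$-Lipschitz, and $x$ is uniform on $\{-1,1\}^m$, then $g(x)-\mathbb Eg(x)$ is $C_0L$-subgaussian.

**(A3) Hypercontractivity** [Bon70]. A polynomial $X$ of degree at most $r$ in independent uniform signs satisfies $\|X\|_{L^s}\le(s-1)^{r/2}\|X\|_{L^2}$ for all $s\ge2$.

**(A4) Generalized Hölder inequality** [Fin92]. Let $(x_j)$ be independent, and let $g_f\ge0$ depend only on $(x_j)_{j\in f}$. If $s_f\ge0$ and $\sum_{f\ni j}s_f\le1$ for all $j$, then $\mathbb E\prod_fg_f^{s_f}\le\prod_f(\mathbb Eg_f)^{s_f}$.
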